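# Leveraging Posterior Flatness to Settle the Logarithmic Factor in Linear Bandit Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic bounds are a standard tool for studying the Bayesian regret of Thompson sampling (TS). For $d$-dimensional linear bandits over $T$ rounds they give $O(d\sqrt{T\log T})$, whereas the lower bound is $\Omega(d\sqrt T)$. The logarithm arises because the analysis compresses the unknown parameter once, before any data are seen. We adapt the omniscient perturbation of Peng et al. (2025), introduced for generalization bounds of SGD, and let the compression depend on the realized history. Our perturbation is large along the directions in which the current posterior's regret is flat. It shows that unmodified TS has Bayesian regret at most $9d\sqrt T$ for rewards in $[-1,1]$. This holds for every prior and every compact action set, and also for i.i.d. action sets. We then show that the logarithm is unavoidable when the parameter may change between rounds: the minimax regret of adversarial linear bandits is $\Theta\big(d\sqrt{T\log(T/d^2)}\big)$. Both rates are tight up to universal constants.

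## 1 Introduction

In a linear bandit, a learner repeatedly chooses an action $a\in\mathbb R^d$ and receives a noisy reward with mean $\langle\theta,a\rangle$. Thompson sampling (Thompson, 1933) draws a parameter from the posterior of $\theta$ and plays the action that is best for it. Every algorithm suffers regret $\Omega(d\sqrt T)$ on some instance (Dani et al., 2008; Rusmevichientong & Tsitsiklis, 2010), so it is natural to ask whether TS attains this rate.

A sequence of works has approached the answer. Russo & Van Roy (2014) bound the Bayesian regret of TS by $O(d\sqrt T\log T)$. Their information-theoretic analysis (Russo & Van Roy, 2016) gives $O(\sqrt{dT\log N})$ for $N$ actions. Dong & Van Roy (2018) handle large action sets through rate-distortion and obtain $O(d\sqrt{T\log T})$. Hamidi & Bayati (2023) obtain the same rate for changing action sets. Gouverneur et al. (2024) reach $O(d\sqrt T)$ by chaining, but under further regularity assumptions and for a modified algorithm that refreshes its posterior every second round. For multi-armed bandits, Bubeck & Liu (2013) prove that TS needs no logarithm. To our knowledge, the corresponding question for linear bandits has remained open.

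A separate line of research bounds generalization error by perturbing a learner's output in the analysis. The perturbation lowers mutual information at the price of a penalty. Peng et al. (2025) observe that it need not be chosen in advance. Their *omniscient* perturbation depends on the realized training run, so it can follow the flat directions of that particular run.

Existing rate-distortion bounds for TS do not use this freedom. Up to constants, they take the form

$$
\text{[Regret]}\ \le\ \inf_{U}\Big\{\underbrace{\sqrt{d\,T\,I(U;\theta)}}_{\text{Information Term}}+\underbrace{T\cdot\varepsilon(U)}_{\text{Penalty Term}}\Big\},
$$

where $U$ is a compressed version of $\theta$ and $\varepsilon(U)$ is the regret per round of a learner that knows $U$. One target $U$ must serve all histories. It must reach accuracy about $1/\sqrt T$ starting from the prior, which costs about $d\log T$ nats.

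We instead choose the target after seeing the history up to an arbitrary round $s$. We lift $\theta$ into a convex cone and add exponential noise shaped by the posterior at that round. Reducing the *current* regret by a constant factor then costs $O(d)$ nats, however small that regret already is. The numbers of rounds needed for successive reductions form a geometric series, and no logarithm appears.

This argument relies on the parameter staying fixed. For adversarial linear bandits the same gap has been present, between the $\Omega(d\sqrt T)$ lower bound of Dani et al. (2007) and the $O(d\sqrt{T\log T})$ upper bound of Bubeck et al. (2012). We close that gap in the opposite direction.

Our contributions are: 1) an information-theoretic regret bound for history-dependent targets; 2) the optimal $O(d\sqrt T)$ Bayesian regret of TS, for all priors and for fixed or i.i.d. action sets; 3) a lower bound that determines the minimax regret of adversarial linear bandits up to constants; and 4) an extension to action sets with drifting distributions.

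## 2 Preliminary

Logarithms are natural, $(x)_+=\max\{x,0\}$, and $\|v\|_M^2=v^\top Mv$. We write $M^+$ for the pseudo-inverse and $I(\cdot;\cdot\mid\cdot)$ for conditional mutual information. All spaces are standard Borel. A random variable $Y$ is $R$-sub-Gaussian if $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2R^2/2}$ for all real $\lambda$.

### 2.1 Linear Bandits and Thompson Sampling

The parameter $\theta\in\Theta\subseteq\mathbb R^d$ is drawn from a prior with $\mathbb E\|\theta\|^2<\infty$. Each context $c$ specifies a nonempty compact action set $\mathcal A(c)$, and all these sets lie in one bounded subset of $\mathbb R^d$. Let $a^*(\vartheta,c)$ be a measurable maximizer of $\langle\vartheta,\cdot\rangle$ over $\mathcal A(c)$. A fixed action set is the case of a single context.

Let $H_t=(C_s,A_s,Y_s)_{s<t}$ be the history. Round $t$ proceeds as follows.

1. A context $C_t\sim\mu$ is drawn independently of $\theta$ and the past. TS does not need to know $\mu$.
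2. Using fresh randomness, TS draws $\hat\theta_t$ from the law of $\theta$ given $H_t$ and plays $A_t=a^*(\hat\theta_t,C_t)$.
3. It observes $Y_t$, whose law given everything so far depends only on $(\theta,C_t,A_t)$ and has mean $\langle\theta,A_t\rangle$.

Let $\rho_c(\vartheta,\vartheta')=\langle\vartheta,a^*(\vartheta,c)-a^*(\vartheta',c)\rangle\ge0$ be the regret of acting on $\vartheta'$ when $\vartheta$ is true, and let $\rho=\int\rho_c\,\mu(dc)$. The regret in round $t$ and the Bayesian regret are

$$
\Delta_t=\mathbb E\,\rho_{C_t}(\theta,\hat\theta_t),\qquad \operatorname{Reg}(T)=\sum_{t=1}^T\Delta_t. \tag{1}
$$

**Assumption 1.** For every $t$, the law of $Y_t$ given $(H_t,C_t,A_t)$ is almost surely $R$-sub-Gaussian.

The assumption holds in each of the following cases:

- Rewards lie in $[-R,R]$.
- Mean rewards lie in $[-B,B]$ and the noise is $\sigma$-sub-Gaussian, with $R^2=\sigma^2+B^2$.
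- The prior is Gaussian with covariance $\Sigma_0$ and the noise is $\mathcal N(0,\sigma^2)$, with $R^2=\sigma^2+\sup_a\|a\|_{\Sigma_0}^2$.

### 2.2 Flatness

Following Hanna et al. (2023), let $\bar a(\vartheta)=\int a^*(\vartheta,c)\,\mu(dc)$ be the average best action. Put $\psi(\vartheta)=(-\bar a(\vartheta),1)\in\mathbb R^{d+1}$. Let $V$ be the span of these vectors and $r=\dim V\le d+1$. Let $\phi(\vartheta)$ be the orthogonal projection of $(\vartheta,\langle\vartheta,\bar a(\vartheta)\rangle)$ onto $V$. Then

$$
\rho(\vartheta,\vartheta')=\langle\phi(\vartheta),\psi(\vartheta')\rangle\ge0,\qquad\langle\phi(\vartheta),\psi(\vartheta)\rangle=0. \tag{2}
$$

Hence every $\phi(\vartheta)$ lies in the *regret cone*

$$
K=\{v\in V:\ \langle v,\psi(\vartheta')\rangle\ge0\text{ for all }\vartheta'\in\Theta\}.
$$

Let $q_s=\mathbb E[\psi(\theta)\mid H_s]$. Since $\theta$ and $\hat\theta_s$ are i.i.d. given $H_s$,

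$$
\Delta_s=\mathbb E\,\rho(\theta,\hat\theta_s)=\mathbb E\langle\phi(\theta),q_s\rangle. \tag{3}
$$

Thus $\langle v,q_s\rangle$ measures the regret that the current posterior assigns to a direction $v\in K$. We call $v$ *flat* at round $s$ when this quantity is small relative to $\|v\|$.

Flatness is anisotropic and depends on the data. For example, let the action set be the unit disk and $\Theta$ the unit circle. Suppose the posterior is uniform on an arc of small length $\alpha$. Then the set $\{v\in K:\langle v,q_s\rangle\le\alpha^2\}$ has side lengths of order $1$, $\alpha$ and $\alpha^2$, and its orientation depends on where the arc lies.

### 2.3 Information-Theoretic Bounds and Application on TS

We use the transportation lemma (Boucheron et al., 2013, Lemma 4.18).

**Lemma 1.** If $Y$ is $R$-sub-Gaussian under $P$, then $(\mathbb E_QY-\mathbb E_PY)^2\le2R^2\,\mathrm{KL}(Q\,\|\,P)$ for every law $Q$ with finite divergence.

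Russo & Van Roy (2016) use an inequality of this kind to show that TS gains information whenever it incurs regret. Learning $\theta$ exactly may require infinite information. Rate-distortion analyses therefore track a coarser target (Russo & Van Roy, 2022; Dong & Van Roy, 2018). Taking the target to be the cell containing $\theta$ in a fixed partition gives the following bound, which we quote for comparison.

**Proposition 1 (Dong & Van Roy, 2018).** For a fixed action set, with actions and parameters in the unit ball and rewards in a fixed bounded interval,

$$
\operatorname{Reg}(T)=O\Big(d\sqrt{T\log\big(3+3\sqrt{2T}/d\big)}\Big).
$$

## 3 Proposed Omniscient Target

### 3.1 Analysis on the Drawbacks of Fixed Targets

A better partition cannot remove the logarithm from this argument. In the disk example with the uniform prior, a target with penalty $\varepsilon$ locates $\theta$ to mean squared error $O(\varepsilon)$. By Shannon's rate-distortion lower bound, it carries at least $\frac12\log(1/\varepsilon)-O(1)$ nats.

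One may instead restart the analysis at a later round and count only the information still missing. However, small regret does not imply that the posterior has small diameter. TS has no reason to learn directions that do not affect its decisions. A fine Euclidean partition charges for these directions anyway, and which directions they are varies from one history to another.

Peng et al. (2025) meet the same difficulty with a noise covariance shared by all training runs. They resolve it by optimizing separately for each run, inside the expectation. We apply this principle to the target.

### 3.2 Omniscient Target

**Definition 1 (Omniscient Target).** An *omniscient perturbation at round $s$* is an integrable $K$-valued random vector $\xi=g(\theta,H_s,\omega)$, where $g$ is measurable and $\omega$ is independent of $\theta$ and of the whole run. Its *target* is $U=\phi(\theta)+\xi$.

The perturbation exists only in the analysis, so the algorithm is unchanged.

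**Theorem 1.** Under Assumption 1, for every $s\ge1$ and every omniscient perturbation at round $s$,

$$
\sum_{t=s}^\infty\Big(\Delta_t-\underbrace{\mathbb E\langle\xi,\psi(\theta)\rangle}_{\text{Penalty Term}}\Big)_+^2\ \le\ 2R^2d\,\underbrace{I(U;\theta\mid H_s)}_{\text{Information Term}}.
$$

The proof is in Appendix B.1. The constraint $\xi\in K$ makes $\langle U,\psi(\vartheta')\rangle$ a pointwise upper bound on $\rho(\theta,\vartheta')$. A pointwise bound survives any further conditioning. Consequently, a penalty computed at round $s$ remains valid in all later rounds.

### 3.3 Optimizing the Omniscient Target

A good perturbation is long in flat directions and short in the others. Given $H_s$ and $\varepsilon>0$, we draw $\xi$ from the density

$$
v\ \mapsto\ \text{const}\cdot\exp\Big(-\frac r\varepsilon\langle v,q_s\rangle\Big)\,\mathbf 1\{v\in K\}, \tag{4}
$$

after a vanishing regularization of $q_s$ that ensures integrability. Because $K$ is a cone, the normalizing integral is proportional to $\varepsilon^r$. The geometry of the action sets therefore cancels from the information term.

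**Theorem 2.** Under Assumption 1, for every $s\ge1$ and $\varepsilon>0$,

$$
\sum_{t=s}^\infty(\Delta_t-\varepsilon)_+^2\ \le\ 2R^2d(d+1)\log\Big(1+\frac{\Delta_s}{\varepsilon}\Big). \tag{5}
$$

Consequently, for every $u>0$ and $T\ge1$,

$$
\big|\{t\ge1:\Delta_t>u\}\big|\le\frac{10R^2d(d+1)}{u^2},\qquad\operatorname{Reg}(T)\le9Rd\sqrt T. \tag{6}
$$

The proof is in Appendix B.2.

### 3.4 Discussion and Comparison

Taking $s=1$ in Eq. (5) and applying Cauchy–Schwarz recovers the order of Proposition 1. The improvement comes from later starting rounds. Only the ratio $\Delta_s/\varepsilon$ enters the logarithm, and we can keep this ratio constant. No Euclidean radius or covering number appears in the bound. Compared with Gouverneur et al. (2024), Theorem 2 applies to TS itself and allows arbitrary random action sets. It also bounds the number of rounds with large expected regret over an infinite horizon.

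Several ingredients come from earlier work. The step from regret to information is the argument of Russo & Van Roy (2016), and the split into information and penalty follows Dong & Van Roy (2018). For $K=[0,\infty)$, Eq. (4) is the additive exponential noise channel (Verdú, 1996). The mean of an exponential law on a cone also appears in Kalai & Vempala (2006).

The idea of fitting an auxiliary perturbation to the flatness of each realized run is due to Peng et al. (2025). Their perturbation may depend on the entire run. Ours sees only $\theta$ and the history before round $s$, so that later observations still carry information about it in the usual way.

## 4 Tightness Study

Theorem 2 matches the known $\Omega(d\sqrt T)$ lower bound. Remark C.1 verifies this lower bound under our exact assumptions. We now show that the fixed parameter is essential.

In an *adversarial linear bandit* on a compact set $\mathcal A\subset\mathbb R^d$, vectors $\theta^{(1)},\dots,\theta^{(T)}$ are fixed in advance, with $|\langle\theta^{(t)},a\rangle|\le1$ for all $a\in\mathcal A$. A possibly randomized learner plays $A_t$ and observes $\langle\theta^{(t)},A_t\rangle$. Define

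$$
\mathcal R^*(d,T)=\sup_{\mathcal A}\ \inf_{\text{learner}}\ \sup_{\theta^{(1)},\dots,\theta^{(T)}}\ \max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T\langle\theta^{(t)},a-A_t\rangle .
$$

**Theorem 3.** For all $d\ge3$ and $T\ge3d^2$,

$$
10^{-4}\,d\sqrt{T\log(T/d^2)}\ \le\ \mathcal R^*(d,T)\ \le\ 6\,d\sqrt{T\log(T/d^2)}.
$$

The lower bound holds on a convex action set that depends only on $d$.

The upper bound follows from Bubeck et al. (2012) by discretization. Our contribution is the lower bound, proved in Appendix C.

Its action set is a truncated paraboloid. Like the set in the example of Section 2.2, a small cap of a paraboloid has thickness equal to the square of its width. Rescaling the cap gives a paraboloid again. Each time the learner locates a cap containing the best action, the adversary steepens the rewards and poses the same problem inside that cap. Rewards stay bounded for $J=\Theta(\log(T/d^2))$ stages, and each stage costs $\Omega(d\sqrt{T/J})$.

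A single stage adapts the quadratic construction of Shamir (2013). Li et al. (2019) use refinement over logarithmically many stages for a different model, in which the parameter is fixed and the action sets change.

## 5 Extensions

When the action sets change arbitrarily, Li et al. (2019) show that a factor $\sqrt{\log T}$ is necessary. Our technique covers the intermediate case of bounded drift.

Suppose that, given $H_t$, the context $C_t$ is drawn with fresh randomness from a law $\mu_t$ that may depend on $H_t$. Suppose also that $\kappa^{-1}\mu\le\mu_t\le\kappa\mu$ for a fixed probability measure $\mu$ and some $\kappa\ge1$. This includes Markov contexts with transition densities bounded above and below, as well as context laws chosen adaptively against the learner.

**Theorem 4.** In this setting, under Assumption 1, $\operatorname{Reg}(T)\le7Rd\sqrt{T\log(5\kappa)}$.

TS needs to know neither $\mu$ nor $\kappa$. The proof is in Appendix D.

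## 6 Conclusion and Limitation

Choosing the learning target after seeing the history removes the logarithm from the Bayesian regret of TS in linear bandits. With a fixed parameter, TS attains the optimal order $d\sqrt T$. With adversarial parameters, the optimal order is larger by a factor $\sqrt{\log(T/d^2)}$.

The bounds for TS assume a correct prior and exact posterior sampling, and they give no frequentist guarantee for TS. The scale $R$ includes prior uncertainty as well as observation noise, so the bounds may be loose when the noise is very small. Finally, the construction uses the finite-rank factorization in Eq. (2). We do not know how to obtain comparable bounds for general nonlinear rewards.

## A Technical Lemmas

**Lemma A.1.** Let $K$ be a closed convex cone with nonempty interior in an $r$-dimensional Euclidean space. Suppose $\langle v,q\rangle\ge c\|v\|$ on $K$ for some $c>0$. Let $\nu_{q,\varepsilon}$ have density proportional to $\exp(-r\langle v,q\rangle/\varepsilon)$ on $K$, and let $\xi\sim\nu_{q,\varepsilon}$. Then $\mathbb E\langle\xi,q\rangle=\varepsilon$, and for all $x\in K$ and $\varepsilon'>0$,

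$$
\mathrm{KL}\big(\operatorname{Law}(x+\xi)\,\|\,\nu_{q,\varepsilon'}\big)=r\log\frac{\varepsilon'}{\varepsilon}+r\Big(\frac{\varepsilon+\langle x,q\rangle}{\varepsilon'}-1\Big).
$$

*Proof.* The integral $Z(\beta)=\int_Ke^{-\beta\langle v,q\rangle}dv$ is positive and finite for $\beta>0$. Rescaling $v$ gives $Z(\beta)=\beta^{-r}Z(1)$. Put $\beta=r/\varepsilon$ and $\beta'=r/\varepsilon'$. Then $\mathbb E\langle\xi,q\rangle=-(\log Z)'(\beta)=\varepsilon$.

Since $x+\xi\in K$, the log-likelihood ratio at $x+\xi$ is

$$
-\beta\langle\xi,q\rangle+\beta'\langle x+\xi,q\rangle+r\log(\beta/\beta').
$$

Taking its expectation gives the formula. ∎

**Lemma A.2.** Let $P,Q$ on $\mathbb R^m$ have densities $p=\prod_tp_t(y_t\mid y_{<t})$ and $q=\prod_tq_t(y_t\mid y_{<t})$. Let $\alpha_t(y_{<t})=\int\sqrt{p_tq_t}\,dy_t$. If $\prod_t\alpha_t\ge\alpha>0$ for every $y$, then $\mathrm{TV}(P,Q)\le\sqrt{1-\alpha^2}$.

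*Proof.* Integrating out $y_m,\dots,y_1$ in turn shows that $\prod_t(\sqrt{p_tq_t}/\alpha_t)$ is a probability density. Hence $\bar\alpha:=\int\sqrt{pq}\ge\alpha$. By Cauchy–Schwarz,

$$
\mathrm{TV}(P,Q)=\tfrac12\int|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)\le\sqrt{(1-\bar\alpha)(1+\bar\alpha)}.\qquad∎
$$

**Lemma A.3.** The density $f(\zeta)=2\cos^2(\pi\zeta)\,\mathbf 1\{|\zeta|\le\frac12\}$ satisfies $\int\sqrt{f(\zeta)f(\zeta-\delta)}\,d\zeta\ge1-\pi^2\delta^2/2$ for all real $\delta$.

*Proof.* The function $h=\sqrt f$ is absolutely continuous on $\mathbb R$, and $\|h'\|_{L^2}=\pi$. Therefore $\|h-h(\cdot-\delta)\|_{L^2}\le\pi|\delta|$. The integral equals $1-\frac12\|h-h(\cdot-\delta)\|_{L^2}^2$. ∎

## B Proofs and Details for Sec. 3

### B.1 Proof of Theorem 1

Fix $t\ge s$. The target $U$ is a function of $(\theta,H_t,\omega)$, so the following two facts hold.

- **(F1)** Given $H_t$, the three objects $(\theta,U)$, $\hat\theta_t$ and $C_t$ are independent.
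- **(F2)** $\mathbb E[Y_t\mid\theta,U,H_t,C_t,A_t]=\langle\theta,A_t\rangle$.

Write

$$
m_t=\mathbb E[\theta\mid H_t],\qquad\tilde m_t=\mathbb E[\theta\mid H_t,U],\qquad v_t=\tilde m_t-m_t,\qquad A_t^*=a^*(\theta,C_t).
$$

Given $H_t$, the action $A_t$ is independent of $\theta$ and has the same law as $A_t^*$. Thus $\mathbb E\langle\theta,A_t\rangle=\mathbb E\langle m_t,A_t^*\rangle$, and

$$
\Delta_t=\mathbb E\langle\theta-\tilde m_t,A_t^*\rangle+\mathbb E\langle v_t,A_t^*\rangle. \tag{B.1}
$$

**The penalty.** Using fresh randomness, draw $\theta'$ from the law of $\theta$ given $(H_t,U)$. By (F1), the tuple $(\theta',U,H_t,C_t)$ has the same law as $(\theta,U,H_t,C_t)$. Also, $C_t$ is independent of $(\theta,\theta')$ given $H_t$. Since $\mathbb E[\theta'\mid\theta,U,H_t,C_t]=\tilde m_t$,

$$
\begin{aligned}
\mathbb E\langle\theta-\tilde m_t,A_t^*\rangle
&=\mathbb E\langle\theta',a^*(\theta',C_t)\rangle-\mathbb E\langle\theta',a^*(\theta,C_t)\rangle\\
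&=\mathbb E\,\rho_{C_t}(\theta',\theta)=\mathbb E\,\rho(\theta',\theta).
\end{aligned}\tag{B.2}
$$

The vector $U-\phi(\theta')$ has the same law as $\xi$, so it lies in $K$ almost surely. By Eq. (2),

$$
\rho(\theta',\theta)=\langle\phi(\theta'),\psi(\theta)\rangle\le\langle U,\psi(\theta)\rangle=\langle\xi,\psi(\theta)\rangle. \tag{B.3}
$$

**The information.** Let

$$
\Sigma_t=\mathbb E[A_tA_t^\top\mid H_t]=\mathbb E[A_t^*A_t^{*\top}\mid H_t].
$$

Almost surely $A_t^*$ lies in the range of $\Sigma_t$. Moreover, $\mathbb E\|A_t^*\|_{\Sigma_t^+}^2=\mathbb E\operatorname{rank}\Sigma_t\le d$. Cauchy–Schwarz and (F1) give

$$
\big(\mathbb E\langle v_t,A_t^*\rangle\big)^2\le d\,\mathbb E\|v_t\|_{\Sigma_t}^2=d\,\mathbb E\big[\langle v_t,A_t\rangle^2\big]. \tag{B.4}
$$

By (F1) and (F2),

$$
\langle v_t,A_t\rangle=\mathbb E[Y_t\mid H_t,C_t,A_t,U]-\mathbb E[Y_t\mid H_t,C_t,A_t].
$$

Apply Lemma 1 to these two conditional laws, the second of which is $R$-sub-Gaussian by Assumption 1. Taking expectations,

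$$
\mathbb E\big[\langle v_t,A_t\rangle^2\big]\le2R^2I(U;Y_t\mid H_t,C_t,A_t)\le2R^2I(U;H_{t+1}\mid H_t). \tag{B.5}
$$

**Summation.** Eqs. (B.1)–(B.5) imply

$$
\big(\Delta_t-\mathbb E\langle\xi,\psi(\theta)\rangle\big)_+^2\le2R^2d\,I(U;H_{t+1}\mid H_t).
$$

For every $n\ge s$, the target $U$ is independent of $H_{n+1}$ given $(\theta,H_s)$. The chain rule and data processing give

$$
\sum_{t=s}^nI(U;H_{t+1}\mid H_t)=I(U;H_{n+1}\mid H_s)\le I(U;\theta\mid H_s).
$$

Letting $n\to\infty$ completes the proof. ∎

### B.2 Proof of Theorem 2

**The cone.** The set $K$ is a closed convex cone in $V$. Let $e$ be the projection of $(0,\dots,0,1)$ onto $V$. Then $\langle e,\psi(\vartheta)\rangle=1$ for all $\vartheta$. Since $\psi$ is bounded, $e$ is an interior point of $K$.

Choose a basis $\psi(\vartheta_1),\dots,\psi(\vartheta_r)$ of $V$, and put $q_\circ=\sum_i\psi(\vartheta_i)$. By equivalence of norms on $V$, there is $c>0$ such that

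$$
\langle v,q_\circ\rangle=\sum_i|\langle v,\psi(\vartheta_i)\rangle|\ge c\|v\|\qquad\text{for all }v\in K.
$$

Fix $\gamma>0$ and let $q=q_s+\gamma q_\circ$, which is a function of $H_s$. Since $\langle v,q_s\rangle\ge0$ on $K$, we have $\langle v,q\rangle\ge\gamma c\|v\|$ there. Hence Lemma A.1 applies.

**Proof of Eq. (5).** Given $H_s$, draw $\xi\sim\nu_{q,\varepsilon}$ with fresh randomness. Then $\mathbb E\|\xi\|\le\varepsilon/(\gamma c)$, so $\xi$ is an omniscient perturbation at round $s$. It is independent of $\theta$ given $H_s$, and its penalty is

$$
\mathbb E\langle\xi,\psi(\theta)\rangle=\mathbb E\langle\xi,q_s\rangle\le\mathbb E\langle\xi,q\rangle=\varepsilon.
$$

Let $D=\mathbb E\langle\phi(\theta),q\rangle$. By Eq. (3), $D=\Delta_s+\gamma\,\mathbb E\langle\phi(\theta),q_\circ\rangle$, and the last expectation is finite.

Conditional mutual information is at most the expected divergence from any reference law that depends only on $H_s$. Taking $\nu_{q,\varepsilon+D}$ as the reference, Lemma A.1 gives

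$$
I(U;\theta\mid H_s)\le\mathbb E\,\mathrm{KL}\big(P_{U\mid\theta,H_s}\,\|\,\nu_{q,\varepsilon+D}\big)=r\log\Big(1+\frac D\varepsilon\Big).
$$

Substitute both bounds into Theorem 1, use $r\le d+1$, and let $\gamma\to0$.

**Proof of Eq. (6).** Put $\Lambda=2R^2d(d+1)$ and $N(u)=|\{t\ge1:\Delta_t>u\}|$. We claim that

$$
N(u)\le N(3u)+\frac{64}{49}\cdot\frac{\Lambda\log25}{u^2}. \tag{B.6}
$$

If no round has $\Delta_s\le3u$, then $N(3u)=\infty$ and the claim is trivial. Otherwise, let $s$ be the first such round, so that $s-1\le N(3u)$. Apply Eq. (5) with $\varepsilon=u/8$. Its right side is at most $\Lambda\log25$. Each $t\ge s$ with $\Delta_t>u$ contributes at least $(7u/8)^2$ to its left side. This proves Eq. (B.6).

Every $\Delta_t$ is at most $2\,\mathbb E\|\theta\|\sup_a\|a\|<\infty$, so $N(3^ku)=0$ for large $k$. Iterating Eq. (B.6) and using $\sum_{k\ge0}9^{-k}=9/8$ yields

$$
N(u)\le\frac{72}{49}\cdot\frac{\Lambda\log25}{u^2}\le\frac L{u^2},\qquad L=10R^2d(d+1).
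$$

Finally, since $L\le20R^2d^2$,

$$
\operatorname{Reg}(T)=\int_0^\infty|\{t\le T:\Delta_t>u\}|\,du\le\int_0^\infty\min\{T,L/u^2\}\,du=2\sqrt{LT}\le9Rd\sqrt T.\qquad∎
$$

## C Proofs and Details for Sec. 4

### C.1 Lower Bound of Theorem 3

**Parameters.** Put

$$
k=d-2,\qquad J=\big\lfloor\log_{512}(199T/k^2)\big\rfloor,\qquad m=\lfloor T/J\rfloor,\qquad\lambda=\frac1{16\pi\sqrt m}.
$$

Since $T\ge3d^2$, we have $J\ge1$. Since $512^J\le199T$, we have $J\le T$. Hence $T\le2Jm\le2^Jm$. Together with $\lfloor x\rfloor\ge x/2$ for $x\ge1$, this gives

$$
k^2\,256^J\le199m,\qquad J\ge\frac{\log(T/d^2)}{12.5}. \tag{C.1}
$$

**Instance.** The action set is the compact convex set

$$
\mathcal A=\{(x,w,1):\ x\in\mathbb R^k,\ \|x\|^2\le w\le k\}.
$$

Draw $b^1,\dots,b^J$ independently and uniformly from $\{\pm1\}^k$. Set $p_0=0$ and $p_j=p_{j-1}+4^{-j}b^j$, so that $\|p_j\|\le\sqrt k/3$. Define

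$$
\ell_j(x,w,1)=\lambda16^j\big(w-2\langle x,p_j\rangle+\|p_j\|^2\big)=\lambda16^j\big(\|x-p_j\|^2+w-\|x\|^2\big).
$$

By Eq. (C.1), on $\mathcal A$ we have

$$
0\le\ell_j\le\frac{16}9\lambda k16^J=\frac{k16^J}{9\pi\sqrt m}\le\frac{\sqrt{199}}{9\pi}<\frac12.
$$

Split the first $Jm$ rounds into $J$ consecutive stages of length $m$. In round $t$ of stage $j$, action $a$ has reward $\zeta_t-\ell_j(a)$. Here the $\zeta_t$ are independent draws from the density $f$ of Lemma A.3. Any remaining rounds have reward zero.

These rewards lie in $[-1,1]$. They are linear in $a$ because its last coordinate is $1$. All of them are drawn before play begins.

**Comparator.** The action $a^\circ=(p_J,\|p_J\|^2,1)$ belongs to $\mathcal A$. Each coordinate of $p_J-p_j$ has magnitude at most $4^{-j}/3$. Therefore

$$
\ell_j(a^\circ)\le\lambda k/9\qquad\text{for every }j. \tag{C.2}
$$

**One stage.** Fix $j$. For a round $t$ in stage $j$, write $A_t=(x_t,w_t,1)$ and $z_t=4^j(x_t-p_{j-1})$. Then

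$$
\ell_j(A_t)=\lambda\sum_{i=1}^k(z_{t,i}-b_i^j)^2+\lambda16^j(w_t-\|x_t\|^2). \tag{C.3}
$$

Until the end of this step, sums over $t$ range over stage $j$. We claim that, for each coordinate $i$,

$$
\mathbb P\Big(\sum_t(z_{t,i}-b_i^j)^2\ge m\Big)\ge\frac14. \tag{C.4}
$$

Condition on the learner's internal randomness, on all signs other than $b_i^j$, and on all noise variables from earlier stages. The sign $b=b_i^j$ remains uniform. Each action in the stage is now a deterministic function of the stage's earlier observations.

For $\sigma\in\{\pm1\}$, let $E_\sigma=\{\sum_t(z_{t,i}-\sigma)^2<m\}$. On this event,

$$
\sum_tz_{t,i}^2<2\sigma\sum_tz_{t,i}\le2\Big(m\sum_tz_{t,i}^2\Big)^{1/2}.
$$

Thus $E_+$ and $E_-$ are disjoint, and each implies $\sum_tz_{t,i}^2<4m$.

Modify the experiment as follows. In every round $t$ of the stage with $\sum_{t'\le t}z_{t',i}^2>4m$, show the learner $\zeta_t$ alone. The original and modified experiments agree until this threshold is exceeded, and then neither $E_+$ nor $E_-$ can occur. So the modification preserves the probabilities of both events.

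Let $P_\sigma$ be the law of the modified observations when $b=\sigma$. In a round where the threshold is not exceeded, Eq. (C.3) shows that the two conditional observation densities are translates of $f$ at distance $4\lambda|z_{t,i}|$. By Lemma A.3, their affinity satisfies

$$
\alpha_t\ge1-8\pi^2\lambda^2z_{t,i}^2=1-\frac{z_{t,i}^2}{32m}.
$$

In all other rounds $\alpha_t=1$. Hence $\prod_t\alpha_t\ge1-4m/(32m)=7/8$ along every observation sequence. Lemma A.2 gives $\mathrm{TV}(P_+,P_-)\le\sqrt{15}/8<1/2$. Since the events are disjoint,

$$
P_+(E_+)+P_-(E_-)\le1+\mathrm{TV}(P_+,P_-)\le\tfrac32.
$$

Averaging over $b$ proves Eq. (C.4).

**All stages.** By Eqs. (C.3) and (C.4), the expected sum of $\ell_j(A_t)$ over each stage is at least $\lambda km/4$. The noise $\zeta_t$ is common to all actions and cancels from the regret. By Eq. (C.2), the expected regret against $a^\circ$ is at least

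$$
Jm\lambda k\Big(\frac14-\frac19\Big)=\frac{5kJ\sqrt m}{576\pi}\ge\frac{5k\sqrt{JT/2}}{576\pi}\ge\frac{d\sqrt{T\log(T/d^2)}}{1728\pi}.
$$

The last step uses Eq. (C.1) and $k\ge d/3$. The expectation includes the random choice of the reward sequence, which also determines $a^\circ$. Therefore every learner has at least this regret on some fixed sequence. Finally, $1728\pi<10^4$. ∎

**Remark C.1.** Take instead $J=1$ and $m=T$, and regard $\zeta_t$ as observation noise. The bound $\ell_1<1/2$ still holds, because $256k^2\le199T$. This is a Bayesian linear bandit with a fixed action set that satisfies Assumption 1 with $R=1$. Its best action has $\ell_1=0$. By Eq. (C.4), every algorithm has Bayesian regret at least $\lambda kT/4\ge d\sqrt T/(192\pi)$.

### C.2 Upper Bound of Theorem 3

Bubeck et al. (2012) prove the following. For any $N$ actions in $\mathbb R^d$ with linear rewards in $[-1,1]$, exponential weights with John's exploration has expected regret at most $2\sqrt{3dT\log N}$.

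Equip the span of $\mathcal A$ with the norm whose unit ball is $\operatorname{conv}(\mathcal A\cup-\mathcal A)$. Every admissible reward function is $1$-Lipschitz in this norm. Let $\varepsilon=d/\sqrt T<1$. By comparing volumes, a maximal $\varepsilon$-separated subset of $\mathcal A$ has at most $(3/\varepsilon)^d$ points. Running the algorithm on this subset gives regret at most

$$
2d\sqrt{3T\log(3/\varepsilon)}+\varepsilon T.
$$

Since $T\ge3d^2$, we have $\log(3/\varepsilon)\le\frac32\log(T/d^2)$ and $\log(T/d^2)>1$. The regret is therefore at most $6d\sqrt{T\log(T/d^2)}$. ∎

## D Proofs and Details for Sec. 5

Define $\rho,\phi,\psi,K$ and $q_s$ from the reference measure $\mu$. Facts (F1) and (F2) still hold. Appendix B uses the law of the contexts in only two places: the last equality of Eq. (B.2), and Eq. (3). Since $\rho_c\ge0$ and $\kappa^{-1}\mu\le\mu_t\le\kappa\mu$, conditioning on the history replaces them by

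$$
\mathbb E\,\rho_{C_t}(\theta',\theta)\le\kappa\,\mathbb E\,\rho(\theta',\theta),\qquad\mathbb E\langle\phi(\theta),q_s\rangle=\mathbb E\,\rho(\theta,\hat\theta_s)\le\kappa\Delta_s.
$$

The first inequality multiplies the penalty in Theorem 1 by $\kappa$. Drawing $\xi\sim\nu_{q,\varepsilon/\kappa}$ in Appendix B.2 and using the second inequality gives

$$
\sum_{t\ge s}(\Delta_t-\varepsilon)_+^2\le\Lambda\log\Big(1+\frac{\kappa^2\Delta_s}{\varepsilon}\Big).
$$

Thus Eq. (B.6) holds with $\log25$ replaced by $\log(1+24\kappa^2)\le2\log(5\kappa)$. Iterating it yields

$$
N(u)\le\frac{12R^2d^2\log(5\kappa)}{u^2}.
$$

Integrating over $u$ as in Appendix B.2 gives $\operatorname{Reg}(T)\le2\sqrt{12}\,Rd\sqrt{T\log(5\kappa)}$, which proves Theorem 4. ∎
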